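\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Dir}{\mathrm{Dirichlet}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

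\title{Infinite Divisibility in the Dirichlet--Gamma Reserving Hierarchy:\\
Which Payments a Portfolio of Claims Can Generate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Oirbeek and Verdonck (2026) model the payments of an accident year as a
Gamma ultimate with shape $A$, divided over the development years by an
independent Dirichlet allocation with concentration $c$ and mean $\bpi$. We
ask whether, for fixed parameters, a portfolio of individual claims can
generate such payments, in the sense that their joint law is infinitely
divisible. We prove three results. First, all pairs of real linear
combinations of two or more cells are infinitely divisible if and only if
$A\le c$, both for a complete accident year and for its future cells given
the triangle. The proof approximates the Laplace transform through stable
polynomials built from random rank-one updates. Second, the conditional
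predictive of $n\ge2$ future cells is infinitely divisible if and only if
$A=c$, or $A<c$ and $n=2$. In the diffuse limit it is infinitely divisible in
dimension two and in no higher dimension. Third, a complete accident year with
$J\ge3$ cells is infinitely divisible for all sufficiently small $A$ and at
the isolated value $A=c$. It is not infinitely divisible for any other
$A\ge1+c\min_j\pi_j$, nor, when $J\ge6$, for any other $A\ge11$. The exact
boundary at small $A$ is not determined.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The count hierarchy and the amount hierarchy}

A run-off triangle adds up payments on individual claims, but a macro-level
model is specified directly for the sums. \citet{VV2026} develop two such
models side by side. For counts, a negative binomial ultimate is allocated to
the development years by a multinomial draw. For amounts, the vector $X$ of
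incremental payments of accident year $i$ is
\begin{equation}\label{eq:hier}
X=S\,W,\qquad S\sim\Gam(A,\beta),\qquad W\sim\Dir(c\bpi),
\end{equation}
where $S$ and $W$ are independent and the shape $A=\alpha E_i$ is proportional
to exposure. The two hierarchies are related by a duality that matches them
component by component. Compound Poisson amounts enter that paper as a
misspecification of \eqref{eq:hier}.

This leaves a question. Can the amount hierarchy be obtained from the count
hierarchy by attaching payments to the claims? The same can be asked of the
main object of that paper, the conditional predictive. Once the triangle has
been observed, is the predicted cash flow that of some portfolio of
outstanding claims?

\subsection{Why infinite divisibility}

We give the claim-level model wide freedom. Claim $k$ has a payment vector
$\xi_k$ with one coordinate for each development year, and the portfolio pays
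$\xi_1+\dots+\xi_N$. The vectors $\xi_k$ are independent and identically
distributed, and $N$ is an independent Poisson or negative binomial count. The
law of $\xi_1$ is arbitrary, so that instalments, recoveries and dependence
between size and delay are all allowed. Since \eqref{eq:hier} has no atom at
zero, we also admit weak limits. The resulting class is exactly the class of
infinitely divisible laws \citep[Sections~7 and~8]{Sato1999}.

One case is classical. When $A=c$ the cells of \eqref{eq:hier} are independent
Gamma variables \citep{Lukacs1955}. The observed payments then say nothing
about the future ones, and the predictive mean is the Bornhuetter--Ferguson
reserve. The question is what happens when $A\ne c$.

\subsection{Contributions}

The first contribution is a positive result for pairs
(Theorem~\ref{thm:pairs}). If $A\le c$, any two linear combinations of the
cells, with coefficients of either sign, are jointly infinitely divisible.
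This holds for a complete accident year and for the conditional predictive.
Examples are the nominal and the discounted reserve, or next year's payments
and the remaining reserve. If $A>c$ the statement fails.

The second contribution is a complete classification for the conditional
predictive of $n\ge2$ future cells (Theorem~\ref{thm:pred}). It is infinitely
divisible exactly when $A=c$, or $A<c$ and $n=2$. Thus, for $A<c$ and $n\ge3$,
each pair of valuations of the cash flow has a claim-level model, but no
single model reproduces the cash flow itself. This includes the diffuse limit
in which the Beta-prime predictive of \citet{VV2026} is derived.

The third contribution concerns a complete accident year with $J\ge3$ cells,
where the set of infinitely divisible shapes turns out to be disconnected. It
contains an interval starting at zero (Theorem~\ref{thm:small}) and has $c$ as
an isolated point (Theorem~\ref{thm:gap}). With at least six development years
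and an ultimate whose coefficient of variation is at most $30\%$, the only
possibility is $A=c$, whatever the concentration and the pattern
(Proposition~\ref{prop:six}).

\subsection{Related literature}

The Dirichlet allocation was brought to reserving by \citet{SriramShi2021}.
\citet{VanOirbeek2026} studies a compound negative binomial hierarchy and the
Dirichlet allocation as two different models, and \citet{EnglerLindskog2024}
connect Mack's estimator to a compound Poisson portfolio through
large-exposure asymptotics. Our question is about exact compatibility.

The law \eqref{eq:hier} is a Liouville distribution
\citep{GuptaRichards1987}, and its diffuse-limit predictive is an inverted
Dirichlet distribution. The closest results on infinite divisibility that we
know of are univariate. For $A\le c$ the predictive of the total reserve of an
accident year has a hyperbolically completely monotone density, and is
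therefore a generalised Gamma convolution \citep{Bondesson1992}. In the
diffuse limit the same holds for each non-negative linear combination of
cells, by the product theorem of \citet{Bondesson2015}. Such results do not
settle the joint law. As the Wishart distribution shows, all linear
combinations of a vector can be infinitely divisible while the vector is not
\citep{Levy1948,DwassTeicher1957}. We know of no earlier classification for
the joint laws considered here.

The proof for pairs rests on the determinantal representation of
\citet{HeltonVinnikov2007} and on the tracial joint spectral measure of
\citet{Heinavaara2025}, which strengthens the theorem of \citet{Stahl2013}.
Lemma~\ref{lem:plane} is a direct combination of these results, and we claim
no novelty for it. Complete monotonicity of inverse powers of polynomials is
studied by \citet{ScottSokal2014}. Rank-one updates with Gamma weights come
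from the theory of $\beta$-ensembles \citep{ForresterRains2005}, and the limit
we take is the high-temperature regime of \citet{BCG2022}. The step added here
is a symmetrisation that turns a sequence of such updates into one stable
polynomial in the original variables.

\subsection{Paper structure}

Section~\ref{sec:notation} places the accident year and its predictive in one
family. Section~\ref{sec:pairs} treats pairs, Section~\ref{sec:pred} the
conditional predictive and Section~\ref{sec:row} the complete accident year.
Section~\ref{sec:disc} applies the results to the designs of \citet{VV2026}
and lists what remains open. Two computations are placed in the appendix.

\section{Notation and data structure}\label{sec:notation}

All parameters are fixed, and accident years are independent. We write $|y|$
for the sum of the coordinates of a non-negative vector and $\one$ for a
vector of ones. The second parameter of a Gamma law is its rate. Put
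\[
b_j=c\pi_j,\qquad \delta=c-A .
\]
The cells under consideration are always renumbered $1,\dots,n$.

\begin{definition}[Common form]\label{def:K}
For $b\in(0,\infty)^n$, $\delta\in\R$ and $x,\beta\ge0$, let
$\K(b,\delta,x,\beta)$ be the law on $(0,\infty)^n$ with density proportional
to
\[
(x+|y|)^{-\delta}\,e^{-\beta|y|}\prod_{j=1}^n y_j^{\,b_j-1},
\]
whenever this function is integrable.
\end{definition}

A change of variables in \eqref{eq:hier} shows that a complete accident year
has law $\K(c\bpi,\delta,0,\beta)$. Conditioning on observed cells with total
$x>0$ gives the future cells the law $\K(b,\delta,x,\beta)$, where $b$ now
lists the future cells only. We call this the \emph{conditional predictive}.
Its diffuse limit $A,\beta\to0$ is $\K(b,c,x,0)$, and the sum of the
coordinates is then the Beta-prime reserve of \citet{VV2026}.

For $z\in(0,\infty)^n$ define
\[
Z(z)=\int_{(0,\infty)^n}(x+|y|)^{-\delta}e^{-z\cdot y}
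\prod_j\frac{y_j^{\,b_j-1}}{\Gamma(b_j)}\,dy ,
\]
so that $Y\sim\K(b,\delta,x,\beta)$ has Laplace transform proportional to
$s\mapsto Z(\beta\one+s)$. The Gamma integral for $(x+|y|)^{-\delta}$ and
polar coordinates give, respectively,
\begin{align}
Z(z)&=\frac1{\Gamma(\delta)}\int_0^\infty t^{\delta-1}e^{-xt}
\prod_j(t+z_j)^{-b_j}\,dt &&\text{if }\delta>0,\label{eq:euler}\\
Z(z)&=\frac{\Gamma(|b|-\delta)}{\Gamma(|b|)}\,
\E\,(z\cdot W)^{\delta-|b|},\quad W\sim\Dir(b),
&&\text{if }x=0.\label{eq:polar}
\end{align}
Adding cells together preserves the family and adds their parameters $b_j$.
The joint cumulants under exponential tilting are
\[
\kappa_{j_1\dots j_r}(z)=(-1)^r\,\partial_{j_1}\cdots\partial_{j_r}\log Z(z).
\]
All our negative results use the following standard necessary condition.

\begin{lemma}[Signs of tilted cumulants]\label{lem:sign}
If $\K(b,\delta,x,\beta)$ is infinitely divisible, then
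$\kappa_{j_1\dots j_r}(z)\ge0$ for all $r\ge2$ and $z\in(\beta,\infty)^n$. If
$x=0$, this holds for all $z\in(0,\infty)^n$.
\end{lemma}

\begin{proof}
An infinitely divisible law on the orthant has log-Laplace transform
$-\gamma\cdot s-\int(1-e^{-s\cdot y})\,\nu(dy)$, with L\'evy measure $\nu$
carried by the orthant. Hence
$\kappa_{j_1\dots j_r}(\beta\one+s)=\int y_{j_1}\cdots y_{j_r}
e^{-s\cdot y}\,\nu(dy)\ge0$. If $x=0$, then by \eqref{eq:polar} a cumulant of
order $r$ is homogeneous of degree $-r$ in $z$, which extends the inequality.
\end{proof}

The next lemma evaluates the two cumulants that will be needed most often.

\begin{lemma}[Two mixed cumulants]\label{lem:mixed}
Let $Y\sim\K(b,\delta,x,\beta)$ with $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $x=0$, then $\Cov(Y_1,Y_2)$ has the sign of $\delta$.
\item If $x>0$, then as $\tau\to\infty$,
\[
\tau^4\kappa_{12}(\tau\one)\to\frac{\delta\,b_1b_2}{x^2}
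\qquad\text{and, for }n\ge3,\qquad
\tau^6\kappa_{123}(\tau\one)\to-\frac{2\delta\,b_1b_2b_3}{x^3}.
\]
\end{enumerate}
In particular, $Y$ is not infinitely divisible when $\delta<0$.
\end{lemma}

\begin{proof}
(i) Here $Y$ has the form \eqref{eq:hier} with $c=|b|$ and $A=c-\delta$. From
$\E S^2=A(A+1)/\beta^2$ and $\E W_1W_2=\pi_1\pi_2c/(c+1)$ we obtain
$\Cov(Y_1,Y_2)=\pi_1\pi_2A\delta/\{(c+1)\beta^2\}$.

(ii) Let $G_j\sim\Gam(b_j,1)$ be independent and put $w_j=1/(xz_j)$. Then
\[
Z(z)=x^{-\delta}\,\Psi(w)\prod_jz_j^{-b_j},\qquad
\Psi(w)=\E\,(1+w\cdot G)^{-\delta},
\]
and $\Psi$ is smooth on the closed orthant. At $w=0$, its derivative in $r$
distinct coordinates is $(-1)^r\delta(\delta+1)\cdots(\delta+r-1)$ times the
product of the corresponding $b_j$. Consequently
$\partial_1\partial_2\log\Psi(0)=\delta b_1b_2$ and
$\partial_1\partial_2\partial_3\log\Psi(0)=-2\delta b_1b_2b_3$. Both limits
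follow from $-\partial/\partial z_j=(xz_j^2)^{-1}\partial/\partial w_j$.

The last statement follows from Lemma~\ref{lem:sign}.
\end{proof}

\section{Infinite divisibility of pairs}\label{sec:pairs}

We first describe a class of polynomials in two variables whose negative
powers are moment generating functions. We then approximate $Z$ by means of
polynomials whose restrictions to planes lie in that class.

\subsection{Real-zero polynomials in two variables}

A real polynomial $q$ on $\R^2$ with $q(0)=1$ is \emph{real-zero} if, for each
$s\in\R^2$, the polynomial $\tau\mapsto q(\tau s)$ has only real zeros. We use
two published theorems.

\begin{enumerate}[label=(T\arabic*)]
\item \citep{HeltonVinnikov2007} Every real-zero polynomial on $\R^2$ has the
form $q(s)=\det(I-s_1C_1-s_2C_2)$ with real symmetric matrices $C_1,C_2$.
\item \citep{Heinavaara2025} For Hermitian matrices $C_1,C_2$ there is a
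positive measure $\mu$ on $\R^2$ with the following property. Let
$f:\R\to\R$ be measurable with $f(t)/t$ locally integrable, and put
$Hf(t)=\int_0^1f(tu)(1-u)u^{-1}\,du$. Then, for all $s\in\R^2$,
\[
\tr\,(Hf)(s_1C_1+s_2C_2)=\int f(s\cdot v)\,\mu(dv).
\]
\end{enumerate}

\begin{lemma}[Negative powers in the plane]\label{lem:plane}
Let $q$ be a real-zero polynomial with no zero on an open convex set
$U=-U\subset\R^2$ containing the origin. For each $\eta>0$, the function
$-\eta\log q$ is on $U$ the cumulant generating function of an infinitely
divisible law on $\R^2$.
\end{lemma}

\begin{proof}
Take $C(s)=s_1C_1+s_2C_2$ from (T1) and $\mu$ from (T2). The choice $f(t)=|t|$
shows that $\int\|v\|\,\mu(dv)<\infty$.

Fix $s\in U$. Since $q(\tau s)\ne0$ for $-1\le\tau\le1$, the spectrum of
$C(s)$ lies in $[-r,r]$ for some $r\in(0,1)$. Taking for $f$ the indicator of
$\{|t|>r\}$ shows that $|s\cdot v|\le r$ for $\mu$-almost every $v$. Now take
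$f(t)=(1-t)^{-2}-1=\sum_{k\ge1}(k+1)t^k$ on $[-r,r]$, and $f=0$ elsewhere.
Since $H$ maps $t^k$ to $t^k/\{k(k+1)\}$, we have $Hf(t)=-\log(1-t)$ on
$[-r,r]$. Therefore
\[
-\log q(s)=\int\bigl\{(1-s\cdot v)^{-2}-1\bigr\}\,\mu(dv)
=\int\!\!\int_0^\infty\bigl(e^{\rho\,s\cdot v}-1\bigr)\,
\rho e^{-\rho}\,d\rho\,\mu(dv).
\]
After multiplication by $\eta$ this is a L\'evy--Khintchine representation.
Its L\'evy measure is the image of $\eta\rho e^{-\rho}\,d\rho\,\mu(dv)$ under
$(\rho,v)\mapsto\rho v$, which has a finite first moment.
\end{proof}

\subsection{Approximation by stable polynomials}

Call an open half-plane $\HH\subset\C$ \emph{admissible} if its boundary
passes through $0$ and it contains $(0,\infty)$. In this paper a real
polynomial in $N$ variables is called \emph{stable} if it is positive on
$(0,\infty)^N$ and has no zero in $\HH^N$ for any admissible $\HH$. The
following proposition is the main step.

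\begin{proposition}[Polynomial approximation]\label{prop:approx}
Let $x>0$, and let $\delta,b_1,\dots,b_n$ be positive rationals. Along a
sequence $\varepsilon\downarrow0$ there are constants $\eta_\varepsilon>0$ and
random stable polynomials $Q_\varepsilon$ in $n$ variables such that, for
every $z\in(0,\infty)^n$, the variable $\log Q_\varepsilon(z)$ is integrable
and
\[
-\eta_\varepsilon\,\E\log Q_\varepsilon(z)\longrightarrow
\log\{x^\delta Z(z)\}.
\]
\end{proposition}

\begin{proof}
Choose $\varepsilon$ so that $m=\delta/\varepsilon$ and all
$k_j=b_j/\varepsilon$ are integers, and put $N=\sum_jk_j$. Let
$\lambda(z)\in\C^N$ list each $z_j$ exactly $k_j$ times.

For $g\in[0,\infty)^N$ and $\lambda\in\C^N$, let $T_g\lambda$ be the list of
eigenvalues of $\diag(\lambda)+vv^\top$, where $v_i=\sqrt{g_i}$. When
$\lambda$ is real they are listed in increasing order, and then
\begin{equation}\label{eq:range}
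\min_l\lambda_l\le(T_g\lambda)_i\le\max_l\lambda_l+|g|.
\end{equation}
The matrix determinant lemma gives
\begin{equation}\label{eq:rankone}
\prod_i\{t+(T_g\lambda)_i\}
=\prod_i(t+\lambda_i)\,\Bigl(1+\sum_i\frac{g_i}{t+\lambda_i}\Bigr).
\end{equation}
Let $g,g^{(1)},\dots,g^{(m)}$ be independent vectors with independent
$\Gam(\varepsilon,x)$ coordinates. Put $P_0(\lambda)=\prod_i\lambda_i$ and,
for fixed $z\in(0,\infty)^n$,
\[
L_\varepsilon=\varepsilon\log P_0\bigl(T_{g^{(m)}}\cdots
T_{g^{(1)}}\lambda(z)\bigr).
\]

\emph{Step 1: an exact exponential moment.} For positive $\lambda$ and
$t\ge0$, write $F_\lambda(t)=\prod_i(t+\lambda_i)^{-\varepsilon}$. By
\eqref{eq:rankone}, the Gamma integral and the Laplace transform of $g$,
\begin{align*}
\E F_{T_g\lambda}(t)
&=F_\lambda(t)\int_0^\infty\frac{u^{\varepsilon-1}e^{-u}}{\Gamma(\varepsilon)}
\prod_i\Bigl(1+\frac{u}{x(t+\lambda_i)}\Bigr)^{-\varepsilon}du\\
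&=\E F_\lambda(t+V),\qquad V\sim\Gam(\varepsilon,x).
\end{align*}
Iterating $m$ times replaces $V$ by a $\Gam(\delta,x)$ variable. At $t=0$,
comparison with \eqref{eq:euler} gives
\begin{equation}\label{eq:exact}
\E\,e^{-L_\varepsilon}=x^\delta Z(z).
\end{equation}

\emph{Step 2: concentration.} By Lidskii's theorem
\citep[Section~III.4]{Bhatia1997}, the $\ell^1$ distance between the ordered
spectra of two real symmetric matrices is at most the trace norm of their
difference. For real $\lambda,\lambda'$ we therefore have
\[
\|T_g\lambda-T_g\lambda'\|_1\le\|\lambda-\lambda'\|_1,\qquad
\|T_g\lambda-T_{g'}\lambda\|_1\le|g|+|g'|.
\]
By \eqref{eq:range}, all eigenvalues stay at or above $z_*=\min_jz_j$.
Replacing one vector $g^{(k)}$ by an independent copy $g'$ thus changes
$L_\varepsilon$ by at most $\varepsilon(|g^{(k)}|+|g'|)/z_*$. The law of $|g|$
is $\Gam(|b|,x)$ for every $\varepsilon$, so the Efron--Stein inequality gives
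\[
\Var(L_\varepsilon)\le\frac{2m\varepsilon^2\,\E|g|^2}{z_*^2}=O(\varepsilon).
\]
Moreover $L_\varepsilon\ge|b|\log z_*$, and $u\mapsto e^{-u}$ is Lipschitz on
that half-line. Hence $\E e^{-L_\varepsilon}-e^{-\E L_\varepsilon}\to0$, and
\eqref{eq:exact} yields $-\E L_\varepsilon\to\log\{x^\delta Z(z)\}$.

\emph{Step 3: symmetrisation.} For a symmetric stable polynomial $P$ in $N$
variables, define
\[
(\mathcal T_gP)(\lambda)=\prod_{\sigma}P(T_{\sigma g}\lambda),
\]
where $\sigma$ runs through the $N!$ permutations of the coordinates of $g$.
By \eqref{eq:rankone}, the elementary symmetric functions of
$T_{\sigma g}\lambda$ are real polynomials in $\lambda$. Each factor is
therefore a real polynomial in $\lambda$. Permuting $\lambda$ permutes the
factors, so $\mathcal T_gP$ is symmetric.

It is also stable. Positivity follows from \eqref{eq:range}. If
$\lambda\in\HH^N$, an eigenvalue of $\diag(\lambda)+vv^\top$ with unit
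eigenvector $e$ equals $\sum_i\lambda_i|e_i|^2+|v^\top e|^2$. This number lies
in $\HH$, because $\HH$ is a convex cone containing $(0,\infty)$.

Define $P_k=\mathcal T_gP_{k-1}$, with a fresh independent copy of $g$ at each
stage. We claim that, for positive $\lambda$,
\[
\Phi_k(\lambda):=\E\log P_0(T_{g^{(k)}}\cdots T_{g^{(1)}}\lambda)
=(N!)^{-k}\,\E\log P_k(\lambda).
\]
All the logarithms are integrable by \eqref{eq:range}. The claim is trivial
for $k=0$. Since $g$ is exchangeable,
\[
\Phi_k(\lambda)=\E\,\Phi_{k-1}(T_g\lambda)
=\frac1{N!}\,\E\sum_\sigma\Phi_{k-1}(T_{\sigma g}\lambda),
\]
which is the induction step. The proposition follows with
$Q_\varepsilon(z)=P_m(\lambda(z))$ and
$\eta_\varepsilon=\varepsilon(N!)^{-m}$.
\end{proof}

\subsection{The theorem for pairs}

Combining the two preceding subsections gives the first main result.

\begin{theorem}[Pairs of linear combinations]\label{thm:pairs}
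Let $Y\sim\K(b,\delta,x,\beta)$ with $n\ge2$. Then $MY$ is infinitely
divisible for every real $2\times n$ matrix $M$ if and only if $\delta\ge0$.
\end{theorem}

\begin{proof}
If $\delta<0$, the pair $(Y_1,Y_2+\dots+Y_n)$ belongs to the same family and
is not infinitely divisible, by Lemma~\ref{lem:mixed}. If $\delta=0$, the
cells are independent Gamma variables.

Let $\delta>0$. Infinite divisibility is preserved under weak limits. The
cases $x=0$ and $\beta=0$ are limits of cases with $x,\beta>0$, by monotone
convergence of the unnormalised densities. For $x,\beta>0$ the law is
continuous in $(b,\delta)$, by dominated convergence. We may therefore assume
that $x,\beta>0$ and that $b$ and $\delta$ are rational.

Let $U=\{s\in\R^2:\|M^\top s\|_\infty<\beta\}$, and let $\mathcal C$ be the
set of finite functions on $U$ that are cumulant generating functions of
infinitely divisible laws. It is a convex cone. By the continuity theorem for
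moment generating functions, it is closed under finite pointwise limits.

For a stable polynomial $Q$ in $n$ variables, put
\[
q(s)=Q(\beta\one-M^\top s)/Q(\beta\one).
\]
Then $q>0$ on $U$. For $s\in\R^2$ and non-real $\tau$, every coordinate of
$\beta\one-\tau M^\top s$ lies on the line $\beta+\tau\R$. That line is
contained in the admissible half-plane with boundary $\tau\R$, so
$q(\tau s)\ne0$. Hence $q$ is real-zero, and $-\log q\in\mathcal C$ by
Lemma~\ref{lem:plane}.

Apply this to $Q_\varepsilon$, and call the resulting random polynomial
$q_\varepsilon$. Almost surely, averages of independent copies of
$-\log q_\varepsilon$ converge to $-\E\log q_\varepsilon$ at every rational
point of $U$. All these functions are convex and finite, so the convergence
holds throughout $U$, and $-\E\log q_\varepsilon\in\mathcal C$. Finally, by
Proposition~\ref{prop:approx},
\[
-\eta_\varepsilon\E\log q_\varepsilon(s)\longrightarrow
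\log\frac{Z(\beta\one-M^\top s)}{Z(\beta\one)}=\log\E\,e^{s\cdot MY},
\]
and the limit belongs to $\mathcal C$.
\end{proof}

\begin{remark}[Several accident years]\label{rem:portfolio}
Sums of independent infinitely divisible vectors are infinitely divisible. If
$\alpha E_i\le c$ for every open accident year, then any two linear
combinations of all the future cells are jointly infinitely divisible given
the triangle. A year with a single future cell is covered by splitting that
cell into two.
\end{remark}

\section{The conditional predictive}\label{sec:pred}

The following theorem classifies the conditional predictive and shows that the
dimension two in Theorem~\ref{thm:pairs} cannot be raised.

\begin{theorem}[Classification of the predictive]\label{thm:pred}
Consider an accident year of \eqref{eq:hier} with at least one observed cell
and $n\ge2$ future cells. Its conditional predictive is infinitely divisible
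if and only if
\[
A=c,\qquad\text{or}\qquad A<c\ \text{ and }\ n=2 .
\]
The diffuse-limit predictive is infinitely divisible if and only if $n=2$.
\end{theorem}

\begin{proof}
The law is $\K(b,\delta,x,\beta)$ with $x>0$, and $\delta=c>0$ in the diffuse
limit. The case $\delta<0$ is excluded by Lemma~\ref{lem:mixed}. For
$\delta=0$ the cells are independent Gamma variables. For $\delta>0$ and
$n=2$, apply Theorem~\ref{thm:pairs} with $M$ the identity. For $\delta>0$ and
$n\ge3$, Lemma~\ref{lem:mixed}(ii) gives $\kappa_{123}(\tau\one)<0$ for large
$\tau$, so Lemma~\ref{lem:sign} excludes infinite divisibility.
\end{proof}

The answer does not depend on the development pattern or on the observed
payments. Adding the accident years together does not remove the obstruction.

\begin{corollary}[Calendar-year cash flow]\label{cor:calendar}
Suppose that all accident years have the same shape $A$, that each has an
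observed cell, and that payments remain to be made in $n\ge2$ calendar years.
Given the triangle, the vector of total payments by calendar year is
infinitely divisible under exactly the conditions of Theorem~\ref{thm:pred}.
\end{corollary}

\begin{proof}
The vector is a sum of independent predictive vectors, padded with zeros.
Sufficiency is clear for $\delta=0$, and follows from
Remark~\ref{rem:portfolio} for $\delta>0$ and $n=2$. For necessity, tilted
cumulants add over accident years. Consider $\kappa_{12}$ if $\delta<0$, and
$\kappa_{123}$ if $\delta>0$ and $n\ge3$. A year with too few future cells
contributes zero. Every other year, and there is at least one, contributes a
negative amount at $\tau\one$ for large $\tau$. The argument of
Lemma~\ref{lem:sign} applies to the sum.
\end{proof}

\section{The complete accident year}\label{sec:row}

We return to the vector $X$ of \eqref{eq:hier}, with $J$ cells, and scale it
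so that $\beta=1$. For $J=2$, Theorem~\ref{thm:pairs} shows that $X$ is
infinitely divisible exactly when $A\le c$. For $J\ge3$ the argument of
Section~\ref{sec:pred} is not available, because $Z$ is homogeneous and a
common tilt changes no sign. We tilt the cells unequally instead.

\subsection{A gap below the concentration}

Let $b_{(1)}\le b_{(2)}$ be the two smallest of the numbers $b_j=c\pi_j$.

\begin{theorem}[Gap]\label{thm:gap}
Let $J\ge3$. If $X$ is infinitely divisible, then either $A=c$ or
\[
A<b_{(1)}+\min\{1,b_{(2)}\}.
\]
The right-hand side is smaller than $c$, so $c$ is isolated among the shapes
for which $X$ is infinitely divisible.
\end{theorem}

\begin{proof}
Suppose that $X$ is infinitely divisible and $A\ne c$. Then $\delta>0$ by
Lemma~\ref{lem:mixed}. Number the cells so that $b_1=b_{(1)}$ and
$b_2=b_{(2)}$. Let $\E_z$ and $\Cov_z$ refer to a variable $t>0$ with density
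proportional to $t^{\delta-1}\prod_j(t+z_j)^{-b_j}$. By \eqref{eq:euler},
\[
\kappa_1(z)=b_1\E_z\frac1{t+z_1},\qquad
\kappa_{12}(z)=b_1b_2\,\Cov_z\Bigl(\frac1{t+z_1},\frac1{t+z_2}\Bigr).
\]

\emph{Step 1: $A<b_1+b_2$.} Suppose not, so that
$\delta\le b_*:=c-b_1-b_2$. At $z=(1,1,\tau,\dots,\tau)$, the cumulant
$\kappa_{12}$ is a positive multiple of the variance of $1/(1+t)$. It is
strictly positive, and by Lemma~\ref{lem:sign} it cannot decrease as
$\tau\downarrow0$. On the other hand, the integral of
$t^{\delta-1}(t+\tau)^{-b_*}(t+1)^{-b_1-b_2}$ over $(0,\infty)$ diverges as
$\tau\downarrow0$, while its integral over $(t_0,\infty)$ stays bounded for
each $t_0>0$. Hence $t\to0$ in probability and the variance tends to zero, a
contradiction.

\emph{Step 2: $A<b_1+1$.} Suppose that $A':=A-b_1\ge1$. Write
$z'=(z_2,\dots,z_J)$ and
\[
N_r(z')=\int_0^\infty t^{\delta+r-1}(1+t/z_1)^{-b_1-r}
\prod_{j\ge2}(t+z_j)^{-b_j}\,dt,\qquad r=0,1 .
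\]
Then
\[
\frac{N_1(z')}{N_0(z')}=\E_z\frac{tz_1}{t+z_1}
=z_1-\frac{z_1^2}{b_1}\,\kappa_1(z).
\]
By Lemma~\ref{lem:sign}, all second partial derivatives of $N_1/N_0$ in $z'$,
pure and mixed, are non-positive.

Let $W'\sim\Dir(b_2,\dots,b_J)$. As $z_1\to\infty$,
\[
\frac{N_r(z')}{N_r(\one)}\longrightarrow\E\,(z'\cdot W')^{r-A'} .
\]
For $r<A'$ this follows from monotone convergence, \eqref{eq:euler} and
\eqref{eq:polar}. For $r=A'=1$, both integrals diverge but stay bounded over
bounded ranges of $t$. The ratio of their integrands is free of $z_1$ and
tends to one as $t\to\infty$, so the limit is one, as stated.

Inequalities for second differences survive pointwise limits. The smooth
function
\[
h(z')=\frac{\E\,(z'\cdot W')^{1-A'}}{\E\,(z'\cdot W')^{-A'}}
\]
therefore satisfies $\partial_j\partial_kh\le0$ for all $j,k$. It is
homogeneous of degree one, so $\sum_kz_k\,\partial_j\partial_kh=0$ by Euler's
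relation. All its second derivatives thus vanish, and $h$ is linear.

Since $J\ge3$, there is a vector $\theta$ for which $\theta\cdot W'$ has mean
zero and variance $v>0$. Expanding numerator and denominator gives
$h(\one+\tau\theta)=1-A'v\tau^2+O(\tau^3)$, which contradicts linearity.
\end{proof}

\subsection{A bound free of the concentration and the pattern}

The bound of Theorem~\ref{thm:gap} grows with $c$. From six development years
onwards, fourth cumulants supply an absolute bound.

\begin{proposition}[Six development years]\label{prop:six}
Let $J\ge6$ and $A\ne c$. If $X$ is infinitely divisible, then
\begin{equation}\label{eq:six}
(J-5)\,A\le6+\frac{3(A+2)}{J-1}\sum_{j=1}^J\frac1{b_j}.
\end{equation}
Moreover $A<11$, and $A<3$ if $J\ge10$.
\end{proposition}

\begin{proof}
Again $A<c$. Let $\nu$ be the L\'evy measure, and let $\sigma$ be the image of
$|y|^4\nu(dy)/(6A)$ under $y\mapsto\omega=y/|y|$. This is a probability
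measure, since the fourth cumulant of $S=|X|$ is $6A$. Write
$\langle f\rangle=\sum_j\pi_jf_j$. Appendix~\ref{app:moments} shows that, when
$\langle f\rangle=0$, the first four moments of $f\cdot\omega$ under $\sigma$
are
\begin{equation}\label{eq:mom}
0,\qquad s_2\langle f^2\rangle,\qquad s_3\langle f^3\rangle,\qquad
s_4\langle f^4\rangle+s_{22}\langle f^2\rangle^2,
\end{equation}
where $s_r=\prod_{k=1}^{r-1}(A+k)/(c+k)$ and $s_{22}=(cs_4-As_2^2)/2$.

Put $d=J-1$, and let $f^{(1)},\dots,f^{(d)}$ be an orthonormal basis of the
centred vectors for the inner product $\langle fg\rangle$. Then
$\sum_l(f^{(l)}_j)^2=1/\pi_j-1$. Under $\bpi$ this vector has mean $d$ and
variance $V=\sum_j1/\pi_j-J^2$. For
$\chi(\omega)=\sum_l(f^{(l)}\cdot\omega)^2$, polarisation of \eqref{eq:mom}
gives
\begin{gather*}
\int\chi\,d\sigma=s_2d,\qquad
\sum_l\Bigl(\int\chi\,(f^{(l)}\cdot\omega)\,d\sigma\Bigr)^2=s_3^2V,\\
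\int\chi^2\,d\sigma=s_4(d^2+V)+\tfrac13\,s_{22}\,d(d+2).
\end{gather*}
The constant $1$ and the functions $f^{(l)}\cdot\omega/\sqrt{s_2}$ are
orthonormal in $L^2(\sigma)$. Bessel's inequality for $\chi$ therefore reads
\begin{equation}\label{eq:bessel}
(s_4-s_2^2)\,d^2+\tfrac13\,s_{22}\,d(d+2)+(s_4-s_3^2/s_2)\,V\ge0 .
\end{equation}
By the identities of Appendix~\ref{app:moments}, this implies
\begin{equation}\label{eq:reduced}
Ac\,(J-5)\le6(A+c+J)+\frac{3(A+2)V}{J-1}.
\end{equation}
Substituting $V=c\sum_j1/b_j-J^2$ and using $3(A+2)J^2/(J-1)\ge6(A+J)$ gives
\eqref{eq:six}.

If $A>1$, Theorem~\ref{thm:gap} gives $b_j>A-1$ for all $j$, so that
\[
(J-5)\,A<6+\frac{3J(A+2)}{(J-1)(A-1)} .
\]
The left side increases in $A$ and $J$, and the right side decreases in both.
The inequality fails at $(J,A)=(6,11)$, where the two sides are $11$ and
$10.68$, and at $(10,3)$, where they are $15$ and $43/3$.
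\end{proof}

\subsection{Highly dispersed ultimates}

In contrast with the conditional predictive, a complete accident year of any
length can be infinitely divisible with $A\ne c$. The alternative in
Theorem~\ref{thm:gap} therefore cannot be removed.

\begin{theorem}[Small shapes]\label{thm:small}
For every $J$, $c$ and $\bpi$ there is $A_0>0$ such that $X$ is infinitely
divisible whenever $0<A\le A_0$.
\end{theorem}

\begin{proof}
We construct the L\'evy density and show that it is positive. Assume
$A\le\min\{1,b_{(1)}/2\}$, so that $c/2\le\delta\le c$. Implied constants
depend on $b$ only. For $u>0$ put
\[
Z_u(z)=\int_u^\infty t^{\delta-1}\prod_j(t+z_j)^{-b_j}\,dt,\qquad
h_u(z)=\frac{u^{\delta-1}\prod_j(u+z_j)^{-b_j}}{Z_u(z)} .
\]
Then $h_u=-\partial_u\log Z_u$, and $Z_u(z)/Z_u(\one)\to1$ as $u\to\infty$.
Hence, for positive $z$,
\begin{equation}\label{eq:hazard}
\log\frac{Z(z)}{Z(\one)}=\int_0^\infty\{h_u(z)-h_u(\one)\}\,du .
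\end{equation}

Let $\Sigma$ be the closed sector $\{|\arg w|\le3\pi/4\}$, including $0$.
Write $z_j=w_j-u/2$ with $w_j\in\Sigma$, and put
$\rho=\max\{u,|w_1|,\dots,|w_J|\}$. By Lemma~\ref{lem:sector}, for small $A$
the function $Z_u$ has no zero in this region, and
\begin{equation}\label{eq:hu}
h_u(z)=A\,\rho^A\,u^{\delta-1}\prod_j(u+z_j)^{-b_j}\,\{1+O(A)\}
\end{equation}
uniformly in $u$ and $w$. For fixed $u$, the function $h_u$ is thus
holomorphic there and bounded by a multiple of $\prod_j(1+|w_j|)^{A-b_j}$.

For $y\in(0,\infty)^J$ define
\[
k_u(y)=\frac1{(2\pi\mathrm i)^J}\int e^{y\cdot z}\,h_u(z)\,dw_1\cdots dw_J,
\]
where each $w_j$ runs upwards along the boundary of $\Sigma$. Because
$A<b_j$, Fubini's theorem and Cauchy's formula in each variable give
$h_u(z)=\int e^{-z\cdot y}k_u(y)\,dy$ for positive $z$.

To estimate $k_u(y)$, replace the part of the $j$th contour with
$|w_j|<1/y_j$ by the arc $|w_j|=1/y_j$ inside $\Sigma$. Put
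$y_*=\min_jy_j$ and $r=u|y|+\sum_jy_j|w_j|$. On the new contours
$1\le y_*\rho\le r$, so that $1\le(y_*\rho)^A\le1+Ar$. Thus \eqref{eq:hu}
becomes
\[
h_u(z)=A\,y_*^{-A}u^{\delta-1}\prod_j(u+z_j)^{-b_j}\,\{1+O(Ar)\}.
\]
The leading term is inverted by Hankel's formula. In the error term we use
$|u+z_j|\ge|w_j|/6$ and substitute $\zeta_j=y_jw_j$. The $\zeta_j$ run along a
fixed contour, which avoids the origin and along which $e^{\zeta_j}$ decays
exponentially. This gives
\[
k_u(y)=A\,y_*^{-A}u^{\delta-1}\prod_jy_j^{\,b_j-1}
\Bigl[\frac{e^{-u|y|}}{\prod_j\Gamma(b_j)}
+O\bigl(A(1+u|y|)e^{-u|y|/2}\bigr)\Bigr].
\]
Integration over $u$ yields, uniformly in $y$,
\[
k(y):=\int_0^\infty k_u(y)\,du
=A\,\varphi(y)\Bigl[\frac{\Gamma(\delta)}{\prod_j\Gamma(b_j)}+O(A)\Bigr],
\qquad\varphi(y)=y_*^{-A}|y|^{-\delta}\prod_jy_j^{\,b_j-1},
\]
and also $\int_0^\infty|k_u(y)|\,du=O(\varphi(y))$. In particular $k>0$ when
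$A$ is small enough.

The function $\varphi$ is homogeneous of degree $-J$, and it is integrable
over the simplex because $A<b_{(1)}$. Hence
$\int|y|e^{-|y|}\varphi(y)\,dy<\infty$. Fubini's theorem now applies in
\eqref{eq:hazard} with $z=\one+s$ and $s\ge0$, and gives
\[
\log\E\,e^{-s\cdot X}=-\int(1-e^{-s\cdot y})\,e^{-|y|}k(y)\,dy .
\]
This is a L\'evy--Khintchine representation with a positive L\'evy density.
\end{proof}

\section{Discussion}\label{sec:disc}

The shape $A$ and the concentration $c$ are chosen separately in
\eqref{eq:hier}, but a claim-level interpretation ties them together. For
$A>c$ even a pair of cells fails to have such an interpretation. For $A<c$
every pair of linear quantities has one, while a predicted cash flow over
three or more years has none. For such a cash flow the only compatible case is
$A=c$, in which the predictive ignores the payments made so far.

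\subsection{The published designs}

\citet{VV2026} study conditional calibration at $c=50$ and
$\bpi=(0.45,0.25,0.15,0.10,0.05)$, for three shapes of the ultimate. The bound
of Theorem~\ref{thm:gap} equals $3.5$ there, so our results decide all three
cases, as well as the diffuse limit (Table~\ref{tab:designs}).

\begin{table}[ht]\centering
\caption{Infinite divisibility in the designs of \citet{VV2026}, with $c=50$.
The diffuse limit has no unconditional law.}
\label{tab:designs}
\begin{tabular}{@{}lccc@{}}
\toprule
Shape $A$ & All pairs & Predictive, $n\ge3$ & Complete year\\
\midrule
$2000$        & no  & no  & no\\
$50$          & yes & yes & yes\\
$4$           & yes & no  & no\\
Diffuse limit & yes & no  & ---\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

Two cases are not classified. For a complete accident year with $J\ge3$, we do
not decide the shapes between $A_0$ and the bounds of Section~\ref{sec:row},
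and we do not know whether the infinitely divisible shapes below $c$ form an
interval. We also do not treat a single future cell when $A>c$.

The negative results concern portfolios of independent claims with Poisson or
negative binomial counts, and their limits. They do not exclude a random
factor that multiplies all the claim sizes of a year. Indeed, for $A<c$ the
vector \eqref{eq:hier} is a vector of independent $\Gam(b_j,\beta)$ cells
times an independent $\mathrm{Beta}(A,c-A)$ factor.

Finally, the results are exact statements at fixed parameters. They do not
cover a predictive that is integrated over a posterior for $(c,\bpi)$, and
they do not measure the distance to the nearest infinitely divisible law,
which may be small.

\appendix
\section{Proofs and derivations}

\subsection{Moments used in Proposition~\ref{prop:six}}\label{app:moments}

A tilted cumulant of order $r\ge1$ is homogeneous of degree $-r$. By Euler's
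relation at $z=\one$, appending the argument $S=|X|$ to a joint cumulant of
order $r$ multiplies it by $r$. Fourth-order cumulants are moments of $\nu$.
Hence, for $1\le r\le4$, the integral $\int(f\cdot\omega)^r\,d\sigma$ equals
the $r$th cumulant of $f\cdot X$ divided by $A\,(r-1)!$.

Let $G_j\sim\Gam(b_j,1)$ be independent. The vector $G$ has the form
\eqref{eq:hier} with shape $c$, so
\[
\E(f\cdot X)^r=m_r\,\E(f\cdot G)^r,\qquad
m_r=\prod_{k=0}^{r-1}\frac{A+k}{c+k}=\frac{As_r}{c}.
\]
The $r$th cumulant of $f\cdot G$ is $(r-1)!\,c\langle f^r\rangle$. When
$\langle f\rangle=0$, the first four cumulants of $f\cdot X$ are therefore
\[
0,\qquad cm_2\langle f^2\rangle,\qquad2cm_3\langle f^3\rangle,\qquad
6cm_4\langle f^4\rangle+3c^2(m_4-m_2^2)\langle f^2\rangle^2 .
\]
This proves \eqref{eq:mom}.

Put $\Delta=s_2(c-A)/\{(c+1)(c+2)(c+3)\}$, which is positive. Direct expansion
gives
\begin{align*}
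s_4-s_2^2&=-\Delta\,(Ac+A+c-1),\\
s_{22}&=\Delta\,(2Ac+3A+3c+3),\\
s_4-s_3^2/s_2&=\Delta\,(A+2)(c+1)/(c+2)\le\Delta\,(A+2).
\end{align*}
Since $V\ge0$, substitution in \eqref{eq:bessel} yields
\[
\tfrac13Ac\,d(4-d)+2d(A+c+d+1)+(A+2)V\ge0 .
\]
Multiplying by $3/d$ gives \eqref{eq:reduced}.

\subsection{The sector estimate used in Theorem~\ref{thm:small}}

\begin{lemma}[Uniform estimate]\label{lem:sector}
Let $0<A\le\min\{1,b_{(1)}/2\}$ and $u>0$. Let $z_j=w_j-u/2$ with
$w_j\in\Sigma$, and put $\rho=\max\{u,|w_1|,\dots,|w_J|\}$. Then
$|t+z_j|\ge(t+|w_j|)/6$ for $t\ge u$, and
\[
Z_u(z)=\rho^{-A}\{A^{-1}+O(1)\},
\]
with an implied constant that depends on $b$ only.
\end{lemma}

\begin{proof}
For $a\ge0$ and $w\in\Sigma$ we have
$|a+w|\ge(a+|w|)\cos(3\pi/8)\ge(a+|w|)/3$. Taking $a=t-u/2\ge t/2$ gives the
first claim.

Split the integral defining $Z_u$ at $t=\rho$. The range $u<t<\rho$ is empty
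unless $\rho=|w_j|$ for some $j$. In that case the integrand is
$O(t^{b_j-A-1}\rho^{-b_j})$, and its integral is $O(\rho^{-A})$ because
$b_j-A\ge b_j/2$.

For $t\ge\rho$, the numbers $1+z_j/t$ lie in the compact set
$(\tfrac12+\Sigma)\cap\{|\zeta|\le2\}$, which avoids $(-\infty,0]$. Also
$|z_j|\le3\rho/2$. The integrand is therefore $t^{-A-1}\{1+O(\rho/t)\}$, and
its integral over $(\rho,\infty)$ is $\rho^{-A}\{A^{-1}+O(1)\}$.
\end{proof}

\end{document}
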